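# Linear Regression with Nonlinear Feedback: A Sharp Threshold for Root-$T$ Inference in Stationary Mixing Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback from errors to future regressors can make least squares inconsistent when regressors are numerous. This paper shows when inference on a coefficient is possible without a model of the feedback. The data are stationary and geometrically mixing, with memory at most of order $\min\{T/K,T^{1-c}\}$ for $K$ regressors and $T$ periods. They have slightly more than four moments, a well-conditioned population design, and a score with regular partial sums. The deciding quantity is the variance $\lambda$ of the normalized design matrix. When $\lambda$ stays below one, a new estimator is root-$T$ consistent and asymptotically Gaussian, with consistent standard errors. The result allows $K$ proportional to $T$, nonlinear feedback of infinite order to every regressor, and heteroskedastic and autocorrelated errors. The constant one is sharp in the minimax sense. Just above it there are classes of weakly exogenous regressions in which no estimator is root-$T$ consistent, for any $K$ between a small power of $T$ and a small multiple of $T$.

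## 1 Introduction

Time series regressions are usually justified by weak exogeneity: the error is unpredictable from current and past regressors but may move future ones. Mikusheva and Sølvsten (2023), henceforth MS, showed that this does not protect ordinary least squares (OLS) when the number of regressors $K$ is proportional to the sample size $T$. The normalized design matrix stays random, feedback correlates it with the errors, and OLS can converge to the wrong value.

MS also constructed a correction. Their distribution theory assumes i.i.d. errors and linear one-period feedback with constant coefficients. For $K$ proportional to $T$ it requires Gaussian errors and gives conservative intervals. Their bias formula extends to longer linear feedback. Weak exogeneity, however, appeals to researchers because it leaves feedback unspecified. Policy may respond asymmetrically, shocks may move volatility, and the errors in a local projection are serially correlated. Is root-$T$ inference possible in such regressions, and with how many regressors?

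This paper answers the question for stationary mixing data, under the moment and conditioning assumptions of Section 2. Let $S=\mathbb E x_tx_t'$, and call
$$\lambda=\Big\|\mathbb E\Big[\big(S^{-1/2}\tfrac1T X'X\,S^{-1/2}-I\big)^2\Big]\Big\|$$
the *design variance*. Classical theory works with a design matrix that concentrates. Root-$T$ inference turns out to survive until its variance reaches one.

There are three main results. First, with bounded coefficients a new estimator is consistent at every value of $\lambda$ that the assumptions permit. Second, if $\lambda$ is bounded away from one from below, the estimator is root-$T$ consistent and its $t$-statistic is asymptotically standard normal. No form of feedback is specified or estimated, and no sparsity is assumed. Third, for every $\epsilon>0$ there are classes with $\lambda\le1+\epsilon$ in which no estimator is root-$T$ consistent. These classes have i.i.d. Gaussian errors and weakly exogenous regressors, and OLS would be root-$T$ consistent if the same regressors were strictly exogenous.

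The threshold is the same for many regressors with short memory and for fewer regressors with long memory. In particular, root-$T$ estimation can fail with $K=T^{0.01}$. This places the many-regressor problem of MS and the persistent-regressor problem of Stambaugh (1999) on a common scale.

The estimator solves the normal equations iteratively, uses a different block of time at each step, and averages over all ordered choices of blocks. Distinct blocks are nearly independent, which removes the bias. The difficulty is the variance, since the number of steps diverges and there may be fewer blocks than regressors. The central step of the proof shows that each further order in the expansion of the estimator costs at most a factor $\lambda+o(1)$ in variance, up to a polynomial in the order.

The results connect to three literatures. The first concerns time series regression in growing dimension. Gupta and Seo (2023) require $K^3/T\to0$, and Adamek, Smeekes and Wilms (2024) rely on sparsity. Lahiry and Tieplova (2026) allow proportional growth with errors independent of the design. Mikusheva, Sølvsten and Jing (2025) allow flexible feedback to the regressor of interest in clustered data, with strictly exogenous controls.

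The second concerns U-statistic estimates of polynomials in an unknown design matrix. This device comes from higher-order influence functions (Robins et al., 2008; Liu et al., 2017) and from Kong and Valiant (2018), whose bias–variance tradeoff underlies the consistency theorem below. The closest inference result I know is Chang and Kuchibhotla (2026). They treat projection coefficients in i.i.d. data when $K\log^2T=o(T)$, and they also use random orderings for computation. In that regime only the linear term matters. Here the data are dependent, and terms of all orders contribute to the limit. My variance bound draws on the intrinsic freeness of Bandeira, Boedihardjo and van Handel (2023) and on the representation of Gaussian matrices as operators on polynomials (see Bandeira et al., 2026).

The third concerns lower bounds. Lattimore (2023) and Lin et al. (2023) study the cost of adaptive designs, which need not be stationary. The construction here is stationary. It combines the weakness of lagged instruments for a random walk (Blundell and Bond, 1998) with the difficulty of dense regression under an unknown design covariance (Verzelen and Gassiat, 2018).

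Section 2 states the model. Section 3 defines the estimator and establishes consistency. Section 4 develops inference, and Section 5 shows that the threshold is sharp. Appendix A contains the proofs.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{L^p}$ the moment norm. Positive constants $c$ and $C$ do not depend on $T$ and may change between occurrences. Write $(n)_k=n(n-1)\cdots(n-k+1)$. The process may change with $T$. Limits hold along every sequence of processes satisfying the assumptions with fixed constants, and hence uniformly.

## 2 Feedback of unknown form

### 2.1 Model and assumptions

The regression is
$$y_t=x_t'\beta+\varepsilon_t,\qquad t=1,\dots,T,$$
with $x_t\in\mathbb R^K$, and the target is $\theta=r'\beta$. Let $z_t\in\mathbb R^K$ be observed instruments. The leading case is $z_t=x_t$, but weak exogeneity also makes other functions of current and past regressors available. Put $A=\mathbb Ez_tx_t'$ and $S=(A+A')/2$.

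**Assumption 1.**

(i) The process $(x_t,z_t,\varepsilon_t)$ is strictly stationary and $\mathbb Ez_t\varepsilon_t=0$.

(ii) Its beta-mixing coefficients satisfy $\operatorname{mix}(\ell)\le T^Ce^{-c\ell/\tau}$ for some $\tau$ with $1\le\tau\le T^{1-c}$ and $K\tau\le CT$.

(iii) For a fixed $p\in(2,3]$ and every unit vector $u$, the $L^{2p}$ norms of $u'x_t$, $u'z_t$ and $\varepsilon_t$ are at most $C$.

(iv) $S\succeq cI$, $\|r\|=1$, and $\|\beta\|\le T^C$.

**Assumption 2.** For every unit vector $u$ and every $s\le T$, the sum $s^{-1/2}\sum_{t\le s}u'z_t\varepsilon_t$ has $L^2$ norm at least $c$ and $L^p$ norm at most $C$.

The orthogonality in part (i) is weaker than weak exogeneity and covers projection coefficients. In part (ii), $\tau$ is the memory of the process, and the factor $T^C$ leaves room for its dimension. For example, take a Gaussian VAR(1) with well-conditioned variance and transition matrix $\Pi$ satisfying $\|\Pi^\ell\|\le Ce^{-c\ell/\tau}$. Pinsker's inequality gives $\operatorname{mix}(\ell)\le C\sqrt K e^{-c\ell/\tau}$. When $T^c\le K\le T$, one can always take $\tau=T/K$ after adjusting constants.

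Assumption 2 is used only for root-$T$ statements. Its upper bound follows from Burkholder's inequality when $z_t\varepsilon_t$ is a martingale difference. The same is true when it splits into a fixed number of martingale differences, as with multi-step forecast errors.

These assumptions do not nest those of MS, who need neither stationarity nor a well-conditioned population design. Exact unit roots and pervasive factors in unnormalized regressors are excluded here.

### 2.2 The design variance

For general instruments, define
$$H=S^{-1/2}\Big(\frac1T\sum_{t}z_tx_t'-A\Big)S^{-1/2},\qquad \lambda=\|\mathbb EHH'\|.$$
This quantity depends only on the law of the regressors and instruments.

Suppose the regressors are independent Gaussian AR(1) series with coefficient $\rho$ and $z_t=x_t$. The Gaussian fourth-moment formula gives
$$\lambda=\frac{K+1}{T}\sum_{|\ell|<T}\Big(1-\frac{|\ell|}T\Big)\rho^{2|\ell|}\approx\frac KT\cdot\frac{1+\rho^2}{1-\rho^2}.$$
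Thus $\lambda$ counts regressors per effective observation. For fixed $\rho$, the instrument $z_t=x_t-\rho x_{t-1}$ lowers it to $K/\{T(1-\rho^2)\}+1/T$. At $\rho=0.8$, the condition $\lambda<1$ allows $K/T$ up to about $0.22$ with the first instrument and $0.36$ with the second.

### 2.3 Why lower traces are not enough

Let $D$ be the lag matrix and $M=I-X(X'X)^{-1}X'$. MS diagnose bias through the lower trace $\operatorname{tr}(D'M)$. Their estimator is $(X'(I-\hat\gamma D)X)^{-1}X'(I-\hat\gamma D)y$. The number $\hat\gamma\in[-1/2,1/2]$ solves $\operatorname{tr}[D'(I-\gamma D)M_\gamma]=0$, where $M_\gamma$ is the associated oblique residual projection.

**Lemma 1.** *Suppose $X$ has full rank, $K\le T/5$, $r'(X'X)^{-1}r=O_p(1/T)$, and $\|\varepsilon\|^2=O_p(T)$. Multiply each observation $(y_t,x_t)$ by an independent fair sign $s_t$. Then OLS is unchanged, and the MS estimate of $\theta$ from the new data differs from OLS by $O_p(\sqrt K/T)$.*

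Random signs preserve weak exogeneity. They turn the MS feedback $\alpha\varepsilon_{t-1}$ into $s_ts_{t-1}\alpha\varepsilon_{t-1}$. Under the conditions of the lemma, an example in which OLS is inconsistent therefore yields one in which the corrected estimator is inconsistent too. The feedback in the new example still lasts one period, but its coefficient is random.

## 3 A consistent estimator

### 3.1 The idea of the estimator

For a small step size $\eta$, the iteration $\beta_k=\beta_{k-1}+\eta(\mathbb Ez_ty_t-A\beta_{k-1})$ converges geometrically to $\beta$. Inserting full-sample moments reuses the same data at each step, and this creates the bias. Inserting independent estimates at different steps leaves every iterate unbiased for its population counterpart.

Divide the sample into $n=\lfloor T/(b+m)\rfloor$ blocks of length $b$, separated by discarded gaps of length $m$. Let $A_i$ and $a_i$ be the averages of $z_tx_t'$ and $z_ty_t$ over block $i$. For an ordered list $\mathbf i=(i_1,\dots,i_N)$ of distinct blocks, compute
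$$\beta_0=0,\qquad \beta_k=\beta_{k-1}+\eta(a_{i_k}-A_{i_k}\beta_{k-1}),\qquad \theta_{\mathbf i}=r'\beta_N.\tag{1}$$
The estimator and its variance estimator are
$$\hat\theta=\operatorname*{ave}_{\mathbf i}\theta_{\mathbf i},\qquad \hat V=\hat\theta^2-\operatorname*{ave}_{\mathbf i\cap\mathbf j=\emptyset}\theta_{\mathbf i}\theta_{\mathbf j}.\tag{2}$$
The averages run over all lists and over all pairs of disjoint lists. If the blocks were exactly independent, $\hat V$ would be unbiased for the variance of $\hat\theta$.

Throughout, the tuning parameters satisfy
$$\frac{m}{\tau\log T}\to\infty,\qquad \frac{b}{m\log T}\to\infty,\qquad b\le\tau T^{o(1)},\qquad N\le T^{o(1)},\qquad 0<\eta\le\eta_0.\tag{3}$$
Here $\eta_0$ depends only on the constants in the hypotheses of the theorem concerned. One admissible choice of blocks is $m=\lceil\tau\log^2T\rceil$ and $b=m\lceil\log^2T\rceil$.

### 3.2 Consistency

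**Theorem 1 (Consistency).** *Suppose Assumption 1 and (3) hold, and $\|\beta\|\le C$.*

*(i) If $\eta N\to\infty$ and $\eta N=o(\sqrt{\log T})$, then $\hat\theta-\theta\to_p0$.*

*(ii) If $\lambda\le C$, there are constants $c_1,c_2>0$ such that $\eta N/\log T\to c_1$ implies $\hat\theta-\theta=O_p(T^{-c_2})$.*

With short memory, the theorem allows $K$ to be any fixed multiple of $T$. Under Assumption 1 and bounded coefficients, the inconsistency found by MS can therefore always be removed.

## 4 Inference

### 4.1 Inference when the design variance is below one

Let $\Omega_T=\operatorname{Var}(T^{-1/2}\sum_tz_t\varepsilon_t)$. The usual fixed-$K$ variance formula is $V_T^0=r'A^{-1}\Omega_T(A')^{-1}r$.

**Theorem 2 (Root-$T$ inference).** *Suppose Assumptions 1 and 2 and (3) hold, and $\lambda\le1-c$. There is a constant $C_0$, depending only on the constants in these hypotheses, such that $\eta N\ge C_0\log T$ implies*
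$$\frac{\sqrt T(\hat\theta-\theta)}{\sqrt{V_T}}\Rightarrow \mathcal N(0,1),\qquad T\hat V-V_T\to_p0.$$
*The nonrandom variance satisfies $V_T^0-o(1)\le V_T\le V_T^0+C\lambda+o(1)$. Consequently, $\hat V>0$ with probability tending to one, and $(\hat\theta-\theta)/\sqrt{\hat V}\Rightarrow\mathcal N(0,1)$.*

The choice $\eta=1/\log T$ and $N=\lceil\log^3T\rceil$ works without knowledge of any constant. The resulting intervals have asymptotically exact coverage, and the researcher need not know which regressors receive feedback.

When $\lambda\to0$, the estimator attains the fixed-$K$ variance. Otherwise $V_T$ includes contributions from polynomial terms of all degrees. The quadratic term is the analogue of the quadratic form in MS. The estimator $\hat V$ accounts for all degrees at once.

### 4.2 Computation

The averages in (2) have too many terms to enumerate in polynomial time. Pooling the blocks removes this problem.

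**Lemma 2.** *In Theorem 2, take $\eta=\eta_0$ and $N=\lceil C_0\log T/\eta_0\rceil$. Pool the blocks into $C_1N$ groups of equal size, discarding any remainder, and use the group averages in (1) and (2). For a sufficiently large integer constant $C_1$, the conclusions of Theorem 2 continue to hold. Both statistics can then be computed with a number of arithmetic operations polynomial in $T$.*

The degree of this polynomial may be large, and the rules in (3) are asymptotic. I have not studied finite-sample tuning or performance.

## 5 Sharpness of the threshold

**Theorem 3 (Impossibility above one).** *Fix $\epsilon,c_0\in(0,1)$, let $T^{c_0}\le K\le\epsilon T/4$, and let $\theta$ be the first coefficient. For large $T$ there are classes $\mathcal P_T$ of processes with the following properties.*

*(i) Each member satisfies Assumptions 1 and 2 with $z_t=x_t$ and constants depending only on $(\epsilon,c_0)$, and has $\lambda\le1+\epsilon$. The error $\varepsilon_t$ is standard normal and independent of current and past regressors and of past errors.*

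*(ii) $X$ has full rank almost surely, and $r'(X'X/T)^{-1}r=O_p(1)$ uniformly over $\mathcal P_T$.*

*(iii) For every $R<\infty$,*
$$\liminf_{T\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P_T}P\big(|\tilde\theta-\theta|>R/\sqrt T\big)\ge\tfrac12,$$
*where the infimum is over all estimators.*

By part (ii), OLS would be root-$T$ consistent if the errors were independent of these regressors. The failure in part (iii) is therefore caused by feedback.

In the construction, time is divided into regimes. The controls are almost constant within a regime, and the first regressor is a random walk that restarts with each regime. A small change in $\theta$, accompanied by suitable feedback, is visible only through one pair of statistics per regime. Here $\lambda$ is approximately the number of controls per regime. Once it exceeds one, the controls can conceal the remaining signal.

Theorem 3 is a minimax statement. Particular processes with $\lambda>1$ may still permit root-$T$ inference, as the change of instrument in Section 2.2 shows. The boundary case $\lambda\to1$ is not settled here.

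## Appendix A: Proofs

### A.1 Auxiliary lemmas

Assumption 1 and (3) are maintained in this subsection. They imply that $n$ is at least a positive power of $T$ and that $nb/T\to1$. They also imply that $K/n$, $N$ and $\log T$ are at most $n^{o(1)}$. Write $\tilde x_t=S^{-1/2}x_t$, $\tilde z_t=S^{-1/2}z_t$, and $H_i=S^{-1/2}(A_i-A)S^{-1/2}$.

**Lemma 3.** *(i) The joint law of the blocks is within $o(1)$ in total variation of the product of their laws.*

*(ii) $\lambda\le C\log T$, and $\lambda_b=n^{-1}\|\mathbb EH_iH_i'\|$ satisfies $\sqrt{\lambda_b}=\sqrt\lambda+o(1)$.*

*(iii) Under Assumption 2, $\|(T/n)\operatorname{Var}(a_i-A_i\beta)-\Omega_T\|\to0$.*

*Proof.* The distance in (i) is at most $n\operatorname{mix}(m)$ (Yu, 1994), and $\operatorname{mix}(m)$ vanishes faster than every power of $T$.

For a unit vector $u$, let $h_t$ be either $\tilde x_t\tilde z_t'u$ minus its mean, or $u'z_t\varepsilon_t$. Each coordinate of $h_t$ has bounded $L^p$ norm. Davydov's covariance inequality gives $|\mathbb Eh_0'h_\ell|\le CK\operatorname{mix}(\ell)^{1-2/p}$. In the first case this implies $\mathbb E\|\sum_{t\le s}h_t\|^2\le Bs$ with $B=CK\tau\log T\le CT\log T$. In the second case Assumption 2 gives the same bound with $B=C$.

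Covariances between distinct blocks, and between distinct gaps, sum to $o(1)$. Split the sample into blocks, gaps and a final remainder. The triangle inequality gives, uniformly in $u$,
$$\Big|\,\Big\|\sum_{t\le T}h_t\Big\|_{L^2}-\sqrt n\,\Big\|\sum_{t\le b}h_t\Big\|_{L^2}\Big|\le\sqrt{Bnm}+\sqrt{B(b+m)}+o(1).$$
The right side is $o(T)$ in the first case and $o(\sqrt T)$ in the second. Since $1-nb/T=o(1/\log T)$, parts (ii) and (iii) follow. ∎

By part (i), the blocks may be treated as i.i.d. from now on. Standardizing the centered block moments on the range of their covariance gives
$$A_i-A=\sqrt n\,G(\xi_i),\qquad a_i-A_i\beta=\sqrt n\,g(\xi_i).$$
Here $G$ and $g$ are nonrandom linear maps, and the $\xi_i\in\mathbb R^d$ are i.i.d. with mean zero and identity covariance. For unit vectors $u,w$, the inequalities of Hölder and Minkowski give
$$\|u'G(\xi_i)w\|_{L^p}+\|u'g(\xi_i)\|_{L^p}\le\frac C{\sqrt n},\qquad \|G(\xi_i)'u\|_{L^p}\le C\sqrt{K/n}.\tag{4}$$
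Assumption 2 adds
$$\|u'g(\xi_i)\|_{L^p}\le C/\sqrt T.\tag{5}$$
The same bounds hold when $\xi_i$ is replaced by a standard Gaussian vector. By Cauchy–Schwarz, every unit vector $h\in\mathbb R^d$ satisfies $\|G(h)\|\le C/\sqrt n$ and, under Assumption 2, $\|g(h)\|\le C/\sqrt T$.

For a scalar or vector polynomial $P(\zeta)=\sum_\alpha P_\alpha\zeta^\alpha$ on $\mathbb R^d$, define the Fischer norm by $\|P\|_*^2=\sum_\alpha\alpha!\|P_\alpha\|^2$. Distinct degrees are orthogonal, and multiplication by $\zeta_\mu$ has adjoint $\partial_\mu$. If $P$ is homogeneous of degree $k$ with symmetric multilinear form $\bar P$, then $\|P\|_*^2=k!\|\bar P\|_F^2$. In particular, the norm is invariant to rotations of $\zeta$. For such a scalar $P$, set
$$\mathcal UP=\frac{n^{k/2}}{(n)_k}\sum_{i_1,\dots,i_k\text{ distinct}}\bar P(\xi_{i_1},\dots,\xi_{i_k}),$$
and extend $\mathcal U$ linearly. Any multilinear form with diagonal $P$ may replace $\bar P$ in this sum.

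**Lemma 4.** *(i) If $P$ has degree at most $n$ and homogeneous parts $P_{[k]}$, then*
$$\mathbb E(\mathcal UP)^2=\sum_k\frac{n^k}{(n)_k}\|P_{[k]}\|_*^2.$$
*This is $(1+o(1))\|P\|_*^2$ uniformly over polynomials of degree at most $2N$.*

*(ii) Let $Q(\zeta)=I-\eta A-\eta G(\zeta)$ and $F=\eta\sum_{k<N}r'Q^kg-r'Q^N\beta$. Then $\hat\theta-\theta=\mathcal UF$ and $\hat V=(\mathcal UF)^2-\mathcal U(F^2)$.*

*Proof.* (i) Summands with different index sets are uncorrelated, and each summand of degree $k$ has second moment $\|\bar P_{[k]}\|_F^2$. The second claim follows from $N^2/n\to0$.

(ii) By (1),
$$\beta_k-\beta=(I-\eta A_{i_k})(\beta_{k-1}-\beta)+\eta(a_{i_k}-A_{i_k}\beta).$$
Hence $\theta_{\mathbf i}-\theta$ is affine in each of $\sqrt n\xi_{i_1},\dots,\sqrt n\xi_{i_N}$, and it equals $F(\zeta)$ when all these arguments equal $\zeta$. Averaging over lists gives $\mathcal UF$. In the same way, the average of $(\theta_{\mathbf i}-\theta)(\theta_{\mathbf j}-\theta)$ over disjoint lists is $\mathcal U(F^2)$. Finally, $\hat V$ is unchanged when $\theta$ is subtracted from every $\theta_{\mathbf i}$. ∎

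**Lemma 5.** *Let $M(\zeta)=\sum_\mu\zeta_\mu M_\mu$ be a linear matrix polynomial, possibly rectangular. Put $\sigma^2=\|\sum_\mu M_\mu'M_\mu\|$ and $v=\max_{\|h\|=1}\|M(h)\|_F^2$. Every vector polynomial $\phi$ of degree at most $k$ satisfies*
$$\|M\phi\|_*^2\le\big(\sigma^2+k\min\{\sigma^2,v\}\big)\|\phi\|_*^2.$$

*Proof.* The relation $\partial_\mu\zeta_\nu=\mathbf 1\{\mu=\nu\}+\zeta_\nu\partial_\mu$ gives
$$\|M\phi\|_*^2=\sum_\mu\|M_\mu\phi\|_*^2+\sum_{\mu,\nu}\langle M_\mu\partial_\nu\phi,M_\nu\partial_\mu\phi\rangle_*.$$
The first sum is at most $\sigma^2\|\phi\|_*^2$.

For ordinary vectors $\psi_\mu$, consider $J=\sum_{\mu,\nu}(M_\mu\psi_\nu)'M_\nu\psi_\mu$. Cauchy–Schwarz gives $J\le\sum_{\mu,\nu}\|M_\mu\psi_\nu\|^2\le\sigma^2\sum_\mu\|\psi_\mu\|^2$. Alternatively, with $t_{ijl}=\sum_\mu(M_\mu)_{ij}(\psi_\mu)_l$,
$$J=\sum_{i,j,l}t_{ijl}t_{ilj}\le\sum_{i,j,l}t_{ijl}^2\le v\sum_\mu\|\psi_\mu\|^2.$$
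Apply these bounds to each monomial coefficient of the polynomials $\partial_\mu\phi$. The result follows from $\sum_\mu\|\partial_\mu\phi\|_*^2\le k\|\phi\|_*^2$. ∎

The next lemma is the source of the constant one.

**Lemma 6.** *Let $M=S^{-1/2}G'S^{-1/2}$. There is $\varrho=\sqrt\lambda+o(1)$ such that $\|M\phi\|_*\le\varrho\|\phi\|_*$ for every $\phi$ of degree at most $2N$.*

*Proof.* Here $\|\sum_\mu M_\mu'M_\mu\|=\lambda_b$. Rotate $\zeta$ so that the $M_\mu$ are orthogonal in the Frobenius inner product. Apart from zeros, the numbers $v_\mu=\|M_\mu\|_F^2$ are then the eigenvalues of the covariance matrix of $\operatorname{vec}M(\xi_1)$.

That covariance is dominated by $n^{-1}$ times the second-moment matrix of $\operatorname{vec}(S^{-1/2}A_1'S^{-1/2})$. The Frobenius norm of a second-moment matrix is the $L^2$ norm of the inner product of two independent copies. With $t$ and $s$ ranging over two independent blocks, it follows that
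$$\Big(\sum_\mu v_\mu^2\Big)^{1/2}\le\frac1n\Big\|\operatorname*{ave}_{t,s}(\tilde z_t'\tilde z_s)(\tilde x_t'\tilde x_s)\Big\|_{L^2}\le\frac{CK}n\le n^{o(1)}.$$
The second inequality holds because each of the two inner products has $L^4$ norm at most $C\sqrt K$, by conditioning on one block.

Split $M=M^++M^-$ according to whether $v_\mu>n^{-1/3}$. The part $M^+$ has at most $n^{2/3+o(1)}$ terms, each with $\|M_\mu\|^2\le C/n$. Its parameter $\sigma^2$ is therefore at most $n^{-1/3+o(1)}$. The part $M^-$ has $\sigma^2\le\lambda_b$ and $v\le n^{-1/3}$. By Lemma 5, one may take
$$\varrho=\big((2N+1)n^{-1/3+o(1)}\big)^{1/2}+\big(\lambda_b+2Nn^{-1/3}\big)^{1/2}.$$
Lemma 3(ii) completes the proof. ∎

Define the homogeneous polynomials
$$\phi_j=\{-(A')^{-1}G'\}^j(A')^{-1}r,\qquad f_j=\sqrt T\,g'\phi_j,$$
of degrees $j$ and $j+1$.

**Lemma 7.** *Suppose Assumption 2 holds. Fix $J$, let $P=\sum_{j\le J}f_j$, and suppose $\|P\|_*^2\to V<\infty$. Then $\mathcal UP\Rightarrow\mathcal N(0,V)$ and $(\mathcal UP)^2-\mathcal U(P^2)\to_pV$.*

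*Proof.* **Step 1: Gaussian replacement.** This step follows the invariance argument of Mossel, O'Donnell and Oleszkiewicz (2010). Replace the $\xi_i$ one at a time by independent standard Gaussian vectors.

Evaluate each linear factor of $f_j$, or of $f_jf_l$, at a different $\xi_i$. Successive conditioning, with (4) and (5), bounds the $L^p$ norm of the resulting kernel by $n^{o(1)}$ at every stage of the replacement.

Suppose that kernels $h_I$, indexed by sets $I$ of size $k$, have conditional mean zero in each argument. Then $\|\sum_Ih_I\|_{L^p}^2\le C_k\sum_I\|h_I\|_{L^p}^2$. This follows by induction on $k$, applying Burkholder's inequality in the largest index and Minkowski's inequality in $L^{p/2}$.

Let $D_i$ be the part of $(\mathcal UP,\mathcal U(P^2))$ that involves $\xi_i$. In degree $k$ it has $O(n^{k-1})$ terms with weights $O(n^{-k/2})$. Hence $\|D_i\|_{L^p}\le n^{-1/2+o(1)}$.

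Since $D_i$ is linear in $\xi_i$, replacement preserves its first two moments conditional on the other vectors. By Taylor expansion, the expectation of a bounded test function with three bounded derivatives changes by at most $n^{-p/2+o(1)}$ per replacement. The total change is $n^{1-p/2+o(1)}\to0$. It therefore suffices to treat Gaussian $\xi_i$.

**Step 2: Hermite polynomials.** Put $\zeta=n^{-1/2}\sum_i\xi_i$. For a polynomial $f$, let $\mathcal Wf=\mathbb E[f(\zeta+\mathrm i\zeta^*)\mid\zeta]$, where $\zeta^*$ is an independent copy of $\zeta$. This operation replaces monomials by Hermite polynomials, so $\mathbb E(\mathcal Wf)^2=\|f\|_*^2$.

For $f$ homogeneous of fixed degree $k$, Gaussian integration by parts gives $\mathbb E[\bar f(\xi_1,\dots,\xi_k)\mathcal Wf]=n^{-k/2}\|f\|_*^2$. Therefore
$$\mathbb E(\mathcal Uf-\mathcal Wf)^2=\Big(\frac{n^k}{(n)_k}-1\Big)\|f\|_*^2=O(1/n)\|f\|_*^2.$$
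The kernel bounds in Step 1 show that $f_j$ and $f_jf_l$ have Fischer norm at most $n^{o(1)}$. We may thus replace $\mathcal U$ by $\mathcal W$.

**Step 3: The limit.** The polynomial $f_j$ is $\sqrt n$ times a product of bounded constant matrices and $j+1$ linear factors. These factors are $j$ copies of $G$ and one copy of $\sqrt{T/n}\,g$.

Each linear factor has norm at most $C/\sqrt n$ at a unit vector. At a standard Gaussian vector, every fixed moment norm of its operator norm is $O(\sqrt{K/n})$. For $G$, this follows from (4) and a union bound over two $1/4$-nets of size at most $9^K$.

For $Y_j=\mathcal Wf_j$, the product rule now bounds the $L^4$ norm of $\|\nabla Y_j\|$ by $n^{o(1)}$, and that of $\|\nabla^2Y_j\|$ by $n^{-1/2+o(1)}$. As in Chatterjee (2009), the Gaussian Poincaré inequality yields
$$\operatorname{Var}\|\nabla Y_j\|^2\le4\,\mathbb E\|\nabla^2Y_j\nabla Y_j\|^2\to0.$$

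We use the following facts about Gaussian chaoses of fixed degree and bounded variance (Nourdin and Peccati, 2012, Lemma 5.2.4 and Theorems 5.2.7 and 6.2.3). The last display implies that the contractions $\bar f_j\otimes_s\bar f_j$ vanish in Frobenius norm for $1\le s\le j$. Along subsequences on which the variances converge, it also implies that $(Y_0,\dots,Y_J)$ has a Gaussian limit with independent coordinates. This proves $\mathcal WP\Rightarrow\mathcal N(0,V)$.

The product formula (Theorem 2.7.10 there) writes $Y_jY_l-\mathcal W(f_jf_l)$ as a finite linear combination of chaoses whose kernels are the symmetrized contractions $\bar f_j\otimes_s\bar f_l$, $s\ge1$. The term with $j=l$ and $s=j+1$ equals $\|f_j\|_*^2$. Every other term vanishes in $L^2$, because
$$\|\bar f_j\otimes_s\bar f_l\|_F^2\le\|\bar f_j\otimes_{j+1-s}\bar f_j\|_F\,\|\bar f_l\otimes_{l+1-s}\bar f_l\|_F,$$
where both factors are bounded and at least one tends to zero. Hence $(\mathcal WP)^2-\mathcal W(P^2)\to_pV$. ∎

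### A.2 Proofs for results stated in the main text

**Proof of Lemma 1.** The signs leave $X'X$ and $X'y$ unchanged. The new lower trace is $\sum_ts_ts_{t-1}M_{t,t-1}$. Its conditional second moment is $\sum_tM_{t,t-1}^2\le\|I-M\|_F^2=K$.

Now let all matrices refer to the new data, and write $P=I-M$. MS (Lemma 3) show that $M_\gamma=(I-\gamma PD)^{-1}M$. For $|\gamma|\le1/2$, it follows that $\|M_\gamma\|\le2$ and $M_\gamma=M+\gamma PDM_\gamma$. Hence
$$|\operatorname{tr}(D'M_\gamma)-\operatorname{tr}(D'M)|\le2K|\gamma|,\qquad \operatorname{tr}(D'DM_\gamma)\ge T-K-2.$$
The equation for $\hat\gamma$ then gives $|\hat\gamma|(T-3K-2)\le|\operatorname{tr}(D'M)|=O_p(\sqrt K)$. The two estimates differ by $-\hat\gamma r'(X'(I-\hat\gamma D)X)^{-1}X'DM\varepsilon$. In absolute value this is at most $2|\hat\gamma|\,\|(X'X)^{-1/2}r\|\,\|\varepsilon\|$. ∎

**Proof of Theorem 1.** For small $\eta_0$, we have $\|I-\eta A\|\le1-c\eta$. Telescoping $Q^N-(I-\eta A)^N$ gives
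$$F=-r'(I-\eta A)^N\beta+\eta\sum_{k=1}^Ng_k'(Q')^{N-k}r,\qquad g_k=g+G(I-\eta A)^{k-1}\beta.$$
By (4) and $\|\beta\|\le C$, the covariance of $g_k(\xi_i)$ has norm at most $C/n$. Lemma 5 bounds multiplication by the row $g_k'$ by $C\sqrt{N/n}$. Lemma 6 bounds multiplication by $Q'$ by $1+C\eta(1+\sqrt\lambda)$. Therefore
$$\|F\|_*\le Ce^{-c\eta N}+C\eta N\sqrt{N/n}\,\exp\{C\eta N(1+\sqrt\lambda)\}.$$
Both parts follow from Lemma 4, because $n$ is at least a positive power of $T$ and $\lambda\le C\log T$. ∎

**Proof of Theorem 2.** Work in the space of $\mathbb R^K$-valued polynomials of degree at most $2N$. Let $\mathcal B$ be multiplication by $A'+G'$, followed by deletion of terms of degree above $2N$. By Lemma 6, $\varrho\le1-c$ for large $T$, and
$$\|\mathcal B\|\le C,\qquad\langle\phi,\mathcal B\phi\rangle_*\ge(1-\varrho)\|S^{1/2}\phi\|_*^2\ge c\|\phi\|_*^2.$$
It follows that $\|\mathcal B^{-1}\|\le C$ and, for small $\eta_0$, that $\|I-\eta\mathcal B\|\le1-c\eta$.

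The matrix $S^{-1/2}A'S^{-1/2}$ is the identity plus a skew-symmetric matrix, so its inverse has norm at most one. Lemma 6 therefore bounds the $j$th power of multiplication by $(A')^{-1}G'$ by $C\varrho^j$. Together with Lemma 5 and (5), this gives
$$\|f_jh\|_*\le C\sqrt{j+k+1}\,\varrho^j\|h\|_*\tag{6}$$
for every scalar polynomial $h$ of degree $k$ with $j+k<2N$.

Let $f=\sum_{j<N}f_j$. We have $\mathcal B^{-1}r=\sum_{j\le2N}\phi_j$ and
$$\eta\sum_{k<N}(I-\eta\mathcal B)^kr=\mathcal B^{-1}r-\mathcal B^{-1}(I-\eta\mathcal B)^Nr.$$
The left side has degree below $N$, so it is within $Ce^{-c\eta N}$ of $\sum_{j<N}\phi_j$. For scalar $h$ of degree at most $N$,
$$Fh=\eta\, g'\sum_{k<N}(I-\eta\mathcal B)^k(rh)-\beta'(I-\eta\mathcal B)^N(rh).$$
Taking $h=1$ shows that $\|\sqrt TF-f\|_*\le T^Ce^{-c\eta N}$. The same identity and (6) bound multiplication by $\sqrt TF+f$ by $T^C$ on polynomials of degree at most $N$. For large $C_0$, we conclude that
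$$\|\sqrt TF-f\|_*+\|TF^2-f^2\|_*\le1/T.\tag{7}$$
By Lemma 4,
$$\sqrt T(\hat\theta-\theta)=\mathcal Uf+o_p(1),\qquad T\hat V=(\mathcal Uf)^2-\mathcal U(f^2)+o_p(1).$$

Set $V_T=\|f\|_*^2=\sum_{j<N}\|f_j\|_*^2$. Lemma 3(iii) gives $\|f_0\|_*^2=V_T^0+o(1)$, and (6) gives $\sum_{1\le j<N}\|f_j\|_*^2\le C\varrho^2$. This proves the stated bounds on $V_T$. With Assumption 2, they imply $c\le V_T\le C$ for large $T$.

Finally, (6) gives
$$\|f_j\|_*\le C\sqrt{j+1}\,\varrho^j,\qquad\|f_jf_l\|_*\le C(j+l+2)\varrho^{j+l}.\tag{8}$$
For $P_J=\sum_{j\le J}f_j$, the norms $\|f-P_J\|_*$ and $\|f^2-P_J^2\|_*$ therefore tend to zero as $J\to\infty$, uniformly over large $T$. By Lemma 4, so do the $L^2$ norms of their images under $\mathcal U$. Apply Lemma 7 along subsequences for each fixed $J$, and then let $J\to\infty$. This proves both limits. ∎

**Proof of Lemma 2.** Put $n_0=C_1N$. Discarding fewer than $n_0$ blocks does not affect the preceding arguments, so assume that $n_0$ divides $n$. Let $\mathcal U_0$ be the analogue of $\mathcal U$ for the groups. Lemma 4(ii) holds with $\mathcal U_0$ and the same $F$.

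Averaging $\mathcal U_0P$ over permutations of the blocks gives $\mathcal UP$. Hence
$$\mathbb E(\mathcal U_0P-\mathcal UP)^2\le\sum_k(w_k-1)\|P_{[k]}\|_*^2,\qquad w_k=\frac{n_0^k}{(n_0)_k}.$$
For each fixed $k$, $w_k\to1$. For $k\le2N$, $w_k\le(1-2/C_1)^{-k}$. If $C_1$ is large, (8) and dominated convergence show that the sum vanishes for $P=f$ and $P=f^2$. Also $w_{2N}\le T$ for large $C_1$, so the remainders in (7) stay negligible.

For a set $\mathcal S$ of groups, let $\beta(\mathcal S)$ be the average of the iterate (1) over all orderings of $\mathcal S$. Then
$$\beta(\mathcal S)=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\{(I-\eta A_i)\beta(\mathcal S\setminus\{i\})+\eta a_i\}.$$
There are $2^{n_0}$ sets and at most $3^{n_0}$ disjoint pairs, and $n_0=O(\log T)$. ∎

**Proof of Theorem 3.** Set
$$K_0=K-1,\qquad\delta=\frac\epsilon{10},\qquad\tau=\Big\lceil\Big(1+\frac\epsilon4\Big)\frac TK\Big\rceil,\qquad n=\Big\lceil\frac T{(1-\delta)\tau}\Big\rceil.$$
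Then $\tau\ge4$ and $K\tau/T\le1+\epsilon/2$. Moreover, $n$ is of the same order as $K$, and $K_0/n\ge1+\epsilon/9$ for large $T$.

**Step 1: The class.** Divide time into regimes by a stationary renewal process. With probability $1-\delta$ a regime has length $\tau$. Otherwise its length is uniform on $\{1,\dots,\tau\}$. Each regime independently receives $\tau$ periods of data, of which an initial segment of the required length is used.

Let $L$ be the $\tau\times\tau$ matrix with ones on and below the diagonal, and $U$ the matrix with ones strictly above it. With $\iota=\tau^{-1/2}(1,\dots,1)'$,
$$L+U=\tau\iota\iota'.\tag{9}$$
The parameters are a symmetric $K_0\times K_0$ matrix $\Lambda$ with eigenvalues in $[1/5,3]$, vectors $\gamma_x,\gamma_y\in\mathbb R^{K_0}$, and a scalar $\vartheta$. They satisfy $\|\gamma_x\|,\|\gamma_y\|,|\vartheta|\le n^{-1/10}$.

Within a regime, draw independently:

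- a vector $w\sim\mathcal N(0,\Lambda^{-1})$;
- standard Gaussian vectors $\omega_1,\dots,\omega_\tau\in\mathbb R^{K_0}$;
- a centered Gaussian pair $(u,\varepsilon)\in\mathbb R^\tau\times\mathbb R^\tau$ with identity marginal covariances and $\mathbb E\varepsilon u'=\vartheta U/\tau$.

Put $e=u+\iota w'\gamma_x$. At age $s$ within the regime, the regressors and the coefficient vector are
$$x_s=\begin{pmatrix}(Le)_s/\sqrt\tau\\ w+\omega_s/T\end{pmatrix},\qquad\beta=\frac1{\sqrt\tau}\begin{pmatrix}\vartheta\\\gamma_y\end{pmatrix}.$$
These processes form $\mathcal P_T$.

**Step 2: Part (i).** The error $\varepsilon_s$ is independent of $u_1,\dots,u_s$ and of earlier errors, which gives the exogeneity claim. Given the regime dates, linear combinations of the regressors are Gaussian with bounded variance. The matrix $S$ differs by $o(1)$ from $\operatorname{diag}(\sigma_v^2,\Lambda^{-1})$, where $\sigma_v^2=\mathbb E[\text{age}]/\tau\ge(1-\delta)/2$. The moment and conditioning requirements follow, and Burkholder's inequality gives Assumption 2.

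For mixing, consider the Markov chain that records the length, age and complete data of the current regime. Start it from any state. With probability $\delta(1-\delta)^2$, the next regime has a uniformly drawn length and the following two have length $\tau$. On this event, the state $2\tau$ periods later has length $\tau$, uniform age and fresh data. This Doeblin condition bounds the uniform mixing coefficients by $Ce^{-c\ell/\tau}$. It also implies that the sample mean of any function $h$ of the state has variance at most $C(\tau/T)\mathbb Eh^2$.

To bound $\lambda$, first omit the terms involving $\gamma_x$ and $\omega_s/T$. The normalized regressors are then $(\bar v_t,\bar w_t')'$. Here $\mathbb E\bar v_t^2=1$, and $\bar w_t$ is standard Gaussian and constant within regimes. Let $T_i\le\tau$ be the number of sample dates in regime $i$. The blocks of $H$ satisfy
$$\mathbb EH_{ww}^2=K\,\mathbb E\sum_i\frac{T_i^2}{T^2}\,I\preceq\frac{K\tau}TI,\qquad \mathbb EH_{wv}H_{wv}'\preceq\frac\tau TI,\qquad\mathbb EH_{vv}^2\le\frac{C\tau}T.$$
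The middle bound uses $(\sum_{t\in i}\bar v_t)^2\le\tau\sum_{t\in i}\bar v_t^2$. By sign symmetry in $\bar w$, the matrix $\mathbb EH^2$ is block diagonal. Its norm is therefore at most $K\tau/T+o(1)$.

Restoring the omitted terms changes each unit linear combination of the normalized regressors by $o(1)$ in $L^4$, uniformly. For a unit vector $h$, each coordinate of the resulting change in $Hh$ has variance $o(\tau/T)$. Summing over the $K$ coordinates shows that $\sqrt\lambda$ changes by $o(1)$. Hence $\lambda\le1+\epsilon$ for large $T$.

**Step 3: Part (ii).** Given the regime dates, $X$ has a density, so it has full rank. Its first column is $v$ plus a vector of squared norm $o_p(T)$, where $v$ stacks the observed segments of $Lu/\sqrt\tau$. Given the dates, $v$ is Gaussian and independent of the other columns.

With probability tending to one, the sample contains at least $K/2$ complete regimes of length $\tau$. The eigenvalues of $LL'/\tau$ are $\{4\tau\sin^2((2j-1)\pi/(4\tau+2))\}^{-1}$, and the four largest exceed $c\tau$. Thus the conditional covariance of $v$ has at least $2K$ eigenvalues above $c\tau$.

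After projecting out the $K-1$ controls, the squared norm of $v$ has conditional mean at least $cK\tau\ge cT$. Its conditional variance is at most $2\tau T=o(T^2)$. Part (ii) follows from the partitioned inverse formula.

**Step 4: Reduction to one pair per regime.** We compare $\vartheta=0$ with $\vartheta=3R\sqrt{\tau/T}$. The corresponding values of $\theta$ differ by $3R/\sqrt T$, and $n\vartheta^2\le18R^2$.

With probability tending to one, at most $n$ regimes meet the sample. Give the statistician the regime dates and the complete vectors $(w_i,\omega_i,e_i,y_i)$ for $n$ regimes. Let $W$ be the $n\times K_0$ matrix with rows $w_i'$. Within a regime,
$$y=\vartheta Le/\tau+\iota w'\gamma_y+(T\sqrt\tau)^{-1}(\omega_s'\gamma_y)_{s\le\tau}+\varepsilon.$$
Conditionally on $(w,\omega)$, identity (9) gives
$$\operatorname{Var}(e)=I,\qquad\operatorname{Cov}(y,e)=\vartheta\iota\iota',\qquad\|\operatorname{Var}(y)-I\|_F\le3\vartheta^2.$$

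Replace $\operatorname{Var}(y)$ by $I$, and replace the conditional mean of $y$ by $\iota w'\gamma_y$. Over all regimes, the covariance changes by $O(\vartheta^2\sqrt n)=o(1)$ in Frobenius norm. The mean changes in norm by at most $\vartheta\|W\gamma_x\|+O_p(\sqrt n/T)=o_p(1)$. By the Gaussian Kullback–Leibler formula and Pinsker's inequality, the replacement changes the law by $o(1)$ in total variation.

After the replacement, the components of $e_i$ and $y_i$ orthogonal to $\iota$ are independent noise. The informative data are $W$ and the $n$-vectors $\bar e=(\iota'e_i)_i$ and $\bar y=(\iota'y_i)_i$. They satisfy
$$\begin{pmatrix}\bar e\\\bar y\end{pmatrix}\Bigm|W\ \sim\ \mathcal N\left(\begin{pmatrix}W\gamma_x\\W\gamma_y\end{pmatrix},\begin{pmatrix}I&\vartheta I\\\vartheta I&I\end{pmatrix}\right).\tag{10}$$

**Step 5: A prior that conceals $\vartheta$.** Let $\Lambda$ be Wishart with $4K_0$ degrees of freedom and mean $I$. Recall that a standard Gaussian $k\times l$ matrix, with $l$ proportional to $k$ and $l\le k$, has singular values between $\sqrt k-\sqrt l-o(\sqrt k)$ and $\sqrt k+\sqrt l+o(\sqrt k)$ with probability tending to one. So, with probability tending to one, the eigenvalues of $\Lambda$ lie in $[1/5,3]$. Because $K_0/n\ge1+\epsilon/9$, the eigenvalues of $WW'/K_0$ likewise lie in a fixed compact interval $\mathcal I\subset(0,\infty)$. This is the only place where the excess of controls over regimes is needed.

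Fix $\delta_0>0$. Choose a nonconstant polynomial $q(t)=\sum_kq_kt^k$ such that
$$\big|1-s\,q\big(1/(1+s/4)\big)\big|\le\delta_0\qquad\text{for }s\in\mathcal I.$$
Put $\Psi=(I+W'W/(4K_0))^{-1}$ and $\bar\Delta=I-Wq(\Psi)W'/K_0$. On the event that the spectrum of $WW'/K_0$ lies in $\mathcal I$, we have $\|\bar\Delta\|\le\delta_0$.

The prior cannot depend on $W$, so we construct a matrix whose posterior mean is $q(\Psi)$. Let $\Xi=O\Lambda^{1/2}$, where $O$ is an independent, uniformly distributed $(4K_0+n)\times K_0$ matrix with orthonormal columns. By conjugacy, $\Lambda$ given $W$ is Wishart with $4K_0+n$ degrees of freedom and scale $\Psi/(4K_0)$. Given $W$, the rows of $\Xi$ are therefore i.i.d. $\mathcal N(0,\Psi/(4K_0))$.

Divide the rows into $\deg q$ groups of equal size, discarding any remainder. Let $S_k$ be $4K_0$ times the sample second-moment matrix of group $k$, and put $\Phi^*=\sum_kq_kS_1\cdots S_k$. Then $\mathbb E[\Phi^*\mid W]=q(\Psi)$. Set $\Phi=\Phi^*\mathbf 1\{\|\Lambda\|\le3\}$. Since $\Xi'\Xi=\Lambda$, the norm of $\Phi$ is bounded by a constant depending only on $q$.

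Given $W$, the $S_k$ are independent, and $\operatorname{Var}\operatorname{tr}(ES_k)\le C_q\|E\|^2$ for every fixed matrix $E$. Replacing the factors $S_k$ by $\Psi$ one at a time gives
$$\operatorname{tr}\{E(\Phi-q(\Psi))\}=O_p(1)\tag{11}$$
whenever $\|E\|$ is bounded and $E$ is independent of $\Xi$ given $W$.

Finally, given $\Xi$, draw $(\gamma_x,\gamma_y)$ from the centered Gaussian law with
$$\operatorname{Var}\gamma_x=\operatorname{Var}\gamma_y=n^{-1/4}I/K_0,\qquad\mathbb E\gamma_x\gamma_y'=-\vartheta\Phi/K_0.$$
This is a valid covariance for large $T$. For both values of $\vartheta$, the prior gives probability tending to one to $\mathcal P_T$. The marginal law of $W$ is the same under both.

**Step 6: Part (iii).** Integrate $(\gamma_x,\gamma_y)$ out of (10). Given $(W,\Phi)$, the observations are centered Gaussian with covariance
$$\begin{pmatrix}B&\vartheta\Delta\\\vartheta\Delta'&B\end{pmatrix},\qquad B=I+n^{-1/4}\frac{WW'}{K_0},\qquad\Delta=I-\frac{W\Phi W'}{K_0}.$$
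Work on the event that the spectrum of $WW'/K_0$ lies in $\mathcal I$. Let $\chi^2(W)$ be the chi-squared divergence, conditional on $W$, of the alternative mixture from the null. Let $\Delta_1,\Delta_2$ be conditionally independent copies of $\Delta$. Gaussian integration gives
$$\begin{aligned}1+\chi^2(W)&=\mathbb E\big[\det(I-\vartheta^2B^{-1}\Delta_1B^{-1}\Delta_2')^{-1}\bigm|W\big]\\&=\mathbb E\big[\exp\{\vartheta^2\operatorname{tr}(B^{-1}\Delta_1B^{-1}\Delta_2')+O(n\vartheta^4)\}\bigm|W\big].\end{aligned}$$
The exponent is bounded. Two applications of (11) show that it equals $\vartheta^2\operatorname{tr}(B^{-1}\bar\Delta B^{-1}\bar\Delta)+o_p(1)$, which is at most $18R^2\delta_0^2+o_p(1)$. By bounded convergence, the total variation distance between the two mixtures is at most
$$\tfrac12\big(e^{18R^2\delta_0^2}-1\big)^{1/2}+o(1).$$

An estimate cannot be within $R/\sqrt T$ of both values of $\theta$. Its two error probabilities under the mixtures therefore sum to at least one minus this distance. Since $\delta_0$ is arbitrary, part (iii) follows. ∎
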